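# An Entropy Spectrum and Its Applications to Optimal Rates and Phase Transitions for Regression with Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best polynomial rate in $L^2$ oracle inequalities for nonparametric regression when the noise has only $m\in(1,2]$ conditional moments. The result covers every uniformly bounded function class, convex or not, Donsker or not. With finite variance the rate is set by one entropy exponent. With infinite variance it is set by a function $\gamma(s)$, the entropy exponent of families whose members are $\delta$ apart but differ essentially at amplitude at most $\delta^s$. Writing $q=m/(m-1)$, we prove that the optimal rate is $n^{-1/\rho}$, up to arbitrarily small powers of $n$, where
$$\rho=2+\sup_{0\le s\le1}\{(q-2)s+\gamma(s)\}.$$
The estimator does not use $m$. We then describe exactly which functions $q\mapsto\rho$ occur, which classifies all phase diagrams. As applications, we find minimax rates without logarithmic factors for multivariate isotonic and convex regression. The Gaussian rates survive down to the moment thresholds $d/(d-1)$ for isotonic functions and $1+2/d$ for convex functions on a ball, and no further.

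*MSC2020:* 62G08, 62C20, 62G35. *Keywords:* heavy tails, metric entropy, non-Donsker classes, oracle inequalities, shape constraints.

## 1 Introduction

Large function classes are often fitted to data with extreme responses. The accuracy of such a fit is limited by the size of the class and by the tails of the noise. Each limitation is well understood separately, but much less is known about their interaction once the variance is infinite.

Consider i.i.d. observations with $X_i\sim P$ and
$$Y_i=f_0(X_i)+\xi_i,\qquad |f_0|\le1,\qquad \mathbb E[\xi_i\mid X_i]=0,\qquad \mathbb E[|\xi_i|^m\mid X_i]\le1. \tag{1}$$
Throughout, $1<m\le2$ and $q=m/(m-1)\in[2,\infty)$. Suppose that a bounded class $\mathcal F$ has sup-norm entropy exponent $\gamma$ and satisfies $\|f-g\|_\infty\lesssim\|f-g\|_{L^2(P)}^s$. Extending [HW19, KP22], Ding, Li and Xue [DLX25, Theorem 5.3] bound the error of least squares by
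$$\mathbb E\|\hat f_n-f_0\|_{L^2(P)}\lesssim_{\log} n^{-1/\max\{2+\gamma,\;2\gamma,\;(2-s)q+s\gamma\}}+\inf_{f\in\mathcal F}\|f-f_0\|_{L^2(P)}. \tag{2}$$
They ask how tails and complexity together produce rates and phase transitions. Since (2) is an upper bound for one estimator, it does not say which of its phases belong to the problem itself. This suggests a first question.

> *(Q1) For a given class and a given $m$, what is the best rate that any estimator can place in a bound of the form (2)?*

For $m=2$ the answer is $n^{-1/(2+\gamma)}$, with $\gamma$ now the $L^2(P)$ entropy exponent. For $m<2$, we shall see that classes with the same $\gamma$ can have different rates. Some lose nothing to infinite variance until $m$ crosses a threshold.

> *(Q2) Which phase transitions can the optimal rate undergo, and where are they located for familiar non-Donsker classes?*

### 1.1 Main Contributions

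1. **A new aggregation tool.** Theorem 3.2 selects one candidate for each amplitude and merges the selections pointwise. Heavy tails are then charged only for the candidates needed at each amplitude.

2. **The optimal exponent of every class.** Theorem 4.2 gives an entropy condition that is necessary and, up to an arbitrarily small change of exponent, sufficient for a given rate. Theorem 4.4 turns it into the formula in the abstract, answering (Q1).

3. **All phase diagrams.** Theorem 5.1 characterizes the functions $q\mapsto\rho$ that occur. Theorem 5.3 and Corollary 5.4 give sharp rates for set-structured and shape-constrained classes, answering (Q2).

*Table 1. Comparison with earlier results for general classes.*

| | Noise | Class | Conclusion |
|---|---|---|---|
| [YB99] | Gaussian | regular entropy | minimax rate |
| [LN26] | $m=2$ | star-shaped | minimax rate |
| [HW19] | independent of $X$ | Donsker | worst-case rate of least squares |
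| [DLX25] | $m>1$ | polynomial sup-norm entropy | upper bound for least squares |
| Theorem 4.4 | $m>1$ | any bounded class | optimal exponent of each class |

### 1.2 Organization

Section 2 reviews earlier work and explains the main idea. Section 3 presents the aggregation tool, Section 4 the general theory, and Section 5 the phase transitions. All proofs are in the supplement.

### 1.3 Notations and Terminologies

Let $\mathcal B$ be the set of measurable functions with values in $[-1,1]$, and let $\|\cdot\|$ be the norm of $L^2(P)$. The class $\mathcal F\subseteq\mathcal B$ has at least two distinct elements in $L^2(P)$, and $\Delta=\inf_{f\in\mathcal F}\|f-f_0\|$. Covering numbers $\mathcal N$ use centers in $\mathcal F$. A set is $\delta$-*separated* if its pairwise distances exceed $\delta$.

Let $T_u$ denote clipping to $[-u,u]$, and put
$$d_u(f,g)=\|(|f-g|-u)_+\|.$$
This is the part of the distance that lies above amplitude $u$. It satisfies
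$$d_{u+v}(f,h)\le d_u(f,g)+d_v(g,h),\qquad \|f-g\|\le u+d_u(f,g). \tag{3}$$

## 2 Overview of Main Results

### 2.1 From Entropy to an Entropy Spectrum

The classical theory [LC73, Bi83, YB99] finds the minimax rate by equating the entropy at scale $\delta$ with $n\delta^2$. Li and Neykov [LN26] establish this equation for star-shaped classes under finite conditional variance. It works because the $L^2$ distance measures both the loss and the difficulty of testing. Without a variance, optimal rates are known for linear models [SZF20, TLSJ26]. Baraud and Maillard [BM25] give fixed-design oracle inequalities for the absolute loss.

With infinite variance, loss and testing are no longer governed by the same distance. If $|f-g|\le u$, there is admissible noise under which the information for testing $f$ against $g$ is at most of order $nu^{q-2}\|f-g\|^2$. A wide, shallow difference is therefore harder to detect than a narrow, tall one of the same norm.

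Informally, suppose that $\exp(\delta^{-\gamma(s)})$ functions lie at mutual distances of order $\delta$ and differ at amplitude $\delta^s$. Telling them apart requires $n\gtrsim\delta^{-2-(q-2)s-\gamma(s)}$. The main theorem says that, at the level of exponents, these are the only obstructions.

### 2.2 Origins of the Method

Our selection rule combines sign tests in the spirit of [Ya85, BM25], Birgé's way of choosing a tournament winner [Bi06], and median-of-means comparisons [LM20]. The pointwise merging and the adaptation step follow Lepski's principle [Le90]. The noise in the lower bound is a variant of the one used for mean estimation in [DLLO16]. The word "spectrum" is borrowed from multifractal analysis, where a similar Legendre transform appears.

What is new is the resolution of entropy by amplitude, and an estimator that descends through the amplitudes to match the resulting lower bound for every class.

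## 3 A New Aggregation Tool

### 3.1 Selection at One Amplitude

Fix a finite nonempty $\mathcal G\subseteq\mathcal B$, an amplitude $u\in(0,1]$, and $t\ge1$. Let $k=\log|\mathcal G|+t$ if $|\mathcal G|\ge2$, and $k=0$ otherwise. If $k=0$ or $7k>n$, let $\hat g$ be any element of $\mathcal G$.

Otherwise, choose an odd $K\in[5k,7k]$ and form $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations. For $g,h\in\mathcal G$ set
$$E_{gh}=\{|g-h|>6u\},\qquad Z_{gh}=\mathbb I_{E_{gh}}(X)\,\operatorname{sgn}\big(h(X)-g(X)\big)\Big(Y-\frac{g(X)+h(X)}2\Big).$$
Say that $h$ *beats* $g$ if the median of the block averages of $Z_{gh}$ is nonnegative. With $\mathbb P_n$ the empirical measure of the covariates, let $\hat g$ minimize
$$r(g)=\max\{\mathbb P_n(E_{gh}):h\text{ beats }g\}.$$

**Lemma 3.1.** Under (1), with probability at least $1-e^{-t}$,
$$P(|\hat g-f_0|>8u)\le\frac4u\min_{g\in\mathcal G}P(|g-f_0|-u)_++c_q\frac{k}{nu^q},$$
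where $c_q$ depends only on $q$.

### 3.2 Merging the Amplitudes

Let $u_i=2^{-i}$, and let $\mathcal G_0,\dots,\mathcal G_I\subseteq\mathcal B$ be finite and nonempty. Apply the rule above to $(\mathcal G_i,u_i,t+I-i)$. Call the result $\hat g_i$, and let $k_i$ be the corresponding value of $k$. Define
$$\hat f_{-1}=0,\qquad \hat f_i=\hat f_{i-1}+T_{8u_i}(\hat g_i-\hat f_{i-1}),\qquad \hat f=\hat f_I\in\mathcal B.$$

**Theorem 3.2 (Aggregation across amplitudes).** Under (1), with probability at least $1-2e^{-t}$,
$$d_{8u_I}(\hat f,f_0)^2\le2^{12}\sum_{i=0}^Iu_i\min_{g\in\mathcal G_i}P(|g-f_0|-u_i)_++2^{10}c_q\sum_{i=0}^I\frac{k_i}{nu_i^{q-2}}. \tag{4}$$
If all $\mathcal G_i$ equal $\mathcal G$, the first term is at most $2^{13}\min_{g\in\mathcal G}\|g-f_0\|^2$.

The construction uses neither $m$ nor $P$. Heavy tails enter through the weights $u_i^{2-q}$, so large candidate sets are affordable at large amplitudes.

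## 4 Optimal Rates for Arbitrary Function Classes

### 4.1 The Entropy Condition

Call $\rho\ge2$ *attainable* if there are estimators $\hat f_n$ and a constant $C\ge1$ such that
$$\mathbb E\|\hat f_n-f_0\|\le C\,(n^{-1/\rho}+\Delta) \tag{5}$$
for all $n$ and all laws satisfying (1) with design $P$. Let $\rho_{\mathcal F}(q)\in[2,\infty]$ be the infimum of the attainable exponents.

**Definition 4.1.** Let $\delta,u>0$ and $A\in[1,\infty]$. A finite set $\mathcal G\subseteq\mathcal F$ is a $(\delta,u,A)$-*cluster* if
$$\|f-g\|>\delta\quad\text{and}\quad d_u(f,g)\le\delta/A\qquad\text{for all distinct }f,g\in\mathcal G.$$
Let $H_A(\delta,u)$ be the supremum of $\log|\mathcal G|$ over such clusters.

This quantity is nonincreasing in $A$ and nondecreasing in $u$. For $u\ge2$ it is the usual packing entropy.

**Theorem 4.2.** Let $\rho\ge2$.

(a) *Necessity.* If (5) holds, then for $A=32C$, all $u>0$ and all $\delta\in(0,2)$,
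$$H_A(\delta,u)\le C'u^{q-2}\delta^{2-\rho}\log(4/\delta),$$
where $C'$ depends only on $C,q,\rho$. If (5) is assumed only for $f_0\in\mathcal F$, the same bound holds with $A=\infty$.

(b) *Sufficiency.* Suppose that, for some finite $A,D\ge1$,
$$H_A(\delta,u)\le D\,u^{q-2}\delta^{2-\rho}\qquad\text{for all }\delta,u>0. \tag{6}$$
For all integers $L\ge1$ and $n\ge3$ there is an estimator, built from $\mathcal F,P,A,L$ alone, such that
$$\mathbb E\|\hat f_n-f_0\|\le C_{q,L}\,A^L\Big[\Big(\frac{D\log^2n}{n}\Big)^{1/\rho_L}+\Delta\Big],\qquad\rho_L=\rho+\frac{q-2}L.$$
If in addition $\log\mathcal N(\epsilon,\mathcal F,L^\infty)\le D\epsilon^{2-\rho}$ for $\epsilon\le1$, the estimator need not depend on $P$.

The constant $C_{q,L}$ does not depend on the class, so part (b) also applies to sieves.

### 4.2 The Spectrum Formula

**Definition 4.3.** The *entropy spectrum* of $\mathcal F$ is
$$\gamma_{\mathcal F}(s)=\inf_{A<\infty,\ s'<s}\ \limsup_{\delta\downarrow0}\frac{\log H_A(\delta,\delta^{s'})}{\log(1/\delta)},\qquad0\le s\le1,$$
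with $\log0=-\infty$.

The spectrum is nonincreasing and does not involve the noise. Its value at $0$ is the $L^2(P)$ entropy exponent. Since $H_A$ is either zero or at least $\log2$, the spectrum takes values in $[0,\infty]\cup\{-\infty\}$.

**Theorem 4.4 (Optimal exponent).** For every class $\mathcal F$, every design $P$ and every $m\in(1,2]$,
$$\boxed{\ \rho_{\mathcal F}(q)=2+\sup_{0\le s\le1}\big\{(q-2)s+\gamma_{\mathcal F}(s)\big\}.\ } \tag{7}$$
If $\gamma_{\mathcal F}(0)<\infty$, then for each $L$ a single sequence of estimators attains $\rho_{\mathcal F}(q)+2q/L$ for all $m\in(1,2]$.

More than two moments bring no improvement, because the lower bound at $q=2$ holds with Gaussian noise. When $\gamma_{\mathcal F}(0)<\infty$, formula (7) shows that the Gaussian exponent persists exactly when
$$q\le2+\inf_{0<s\le1}\frac{\gamma_{\mathcal F}(0)-\gamma_{\mathcal F}(s)}s.$$

Like (2), Theorem 4.4 allows approximation error. At $q=2$, restricting to $f_0\in\mathcal F$ leaves the exponent unchanged, by Theorem 4.2(a) with $u=2$. With infinite variance the restriction can matter.

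**Proposition 4.5.** For every $b>2$ there is a class with $\rho_{\mathcal F}(q)\ge q$ whose minimax risk over $f_0\in\mathcal F$ is $O((\log n/n)^{1/b})$, for every $m$.

No such gap occurs in Corollary 5.4 below.

## 5 Phase Transitions under Infinite Variance

### 5.1 Classification of Phase Diagrams

**Theorem 5.1.** A function $\rho:[2,\infty)\to[2,\infty)$ equals $\rho_{\mathcal F}$ for some class and design if and only if

1. $\rho$ is convex, nondecreasing and $1$-Lipschitz; and
2. $(\rho(q)-2)/(q-2)$ is nonincreasing on $(2,\infty)$.

A phase transition is a corner of $\rho_{\mathcal F}$, where the hardest amplitude jumps. The exponent may vary with no transition at all, as for $2+\sqrt{1+(q-2)^2}$. Transitions may also occupy any countable set $\{q_j\}\subset(2,\infty)$. To see this, take $\rho(q)=\sum_jw_j\max(q,q_j)$ with positive weights satisfying $\sum w_j=1$ and $\sum w_jq_j<\infty$.

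The next result connects the spectrum with standard assumptions.

**Proposition 5.2.** Let $\gamma=\gamma_{\mathcal F}(0)\in(0,\infty)$.

(a) Always $\rho_{\mathcal F}(q)\le q+\gamma$. If $\|f-g\|_\infty\lesssim\|f-g\|^{s_0}$ on $\mathcal F$ for some $s_0\in[0,1]$, then $\gamma_{\mathcal F}=\gamma$ on $[0,s_0]$. In that case $\rho_{\mathcal F}(q)\ge2+\gamma+(q-2)s_0$.

(b) If $\log\mathcal N(\epsilon,\mathcal F,L^p(P))\lesssim\epsilon^{-a}$ for some $p\in(0,2]$, then $\gamma_{\mathcal F}(s)\le(1-s)\,2a/p+sa$. Hence $\rho_{\mathcal F}(q)\le\max\{2+2a/p,\ q+a\}$.

**Remark (Comparison with [DLX25]).** For $m<2$, the exponent in (2) exceeds $q+\gamma$ unless $q=\gamma$, or $s=1$ and $q>\gamma$. Outside these cases, (2) can be improved by a power of $n$ for every class that it covers.

At $q=\gamma$, the non-Donsker rate $n^{-1/(2\gamma)}$ is the minimax rate of a Hölder ball. This gives a precise form to the link between non-Donsker classes and infinite variance observed in [DLX25, Remark 3.8].

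### 5.2 Set-Structured Classes

Under one $L^p$ entropy bound, a single application of Theorem 3.2 suffices, and the logarithms disappear.

**Theorem 5.3.** Let $1<m<2$ and $1\le p\le2$. Suppose that $\log\mathcal N(\epsilon,\mathcal F,L^p(P))\le D\epsilon^{-a}$ for all $\epsilon>0$, where $D\ge1$ and $a\ge0$. Assume that $\rho_0=2+2a/p$ and $\rho_1=q+a$ are different. For each $t\ge1$ there is an estimator such that, with probability at least $1-2e^{-t}$,
$$\|\hat f_n-f_0\|\le C_{q,p,a}\Big[\Big(\frac Dn\Big)^{1/\max(\rho_0,\rho_1)}+\Big(\frac tn\Big)^{1/q}+\Delta\Big].$$

The set-structured classes of [Ha21] and [DLX25, Theorem 5.8] have $L^1$ entropy exponent $\gamma/2$. For them, those papers obtain the rate $n^{-1/(2+\gamma)}$, up to logarithms, under light tails. Theorem 5.3 with $p=1$ gives this rate whenever
$$m>\frac{4+\gamma}{2+\gamma}.$$
This threshold cannot be lowered. A Hölder ball with $d/\alpha=\gamma/2$ satisfies the same entropy bounds and has exponent $q+\gamma/2$.

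### 5.3 Shape-Constrained and Piecewise Smooth Regression

**Corollary 5.4.** Let $1<m<2$ and $d\ge2$, and let $P$ be uniform on the domain. The following subclasses of $\mathcal B$ have these exponents.

| Class | $\rho_{\mathcal F}(q)$ | Transition at |
|---|---|---|
| $\alpha$-Hölder ball on $[0,1]^d$ | $q+d/\alpha$ | none |
| convex functions on $[0,1]^d$ | $q+d/2$ | none |
| convex functions on the unit ball | $\max\{d+1,\ q+d/2\}$ | $m=1+2/d$ |
| isotonic functions on $[0,1]^d$ | $\max\{2d,\ q+d\}$ | $m=d/(d-1)$ |
| piecewise Hölder functions on $[0,1]^d$ | $\max\{2+2(d-1)/\beta,\ q+d/\alpha\}$ | equality of the two terms |

In the last row, a function equals $f_1$ on $\{x_d\le h(x_1,\dots,x_{d-1})\}$ and $f_2$ elsewhere. Here $f_1,f_2$ lie in the unit $\alpha$-Hölder ball and $h$ lies in the unit $\beta$-Hölder ball.

In the first four rows, except at the transition point,
$$\inf_{\hat f_n}\ \sup\ \mathbb E\|\hat f_n-f_0\|\asymp n^{-1/\rho_{\mathcal F}(q)},$$
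where the supremum is over the laws (1) with $f_0\in\mathcal F$.

The rates $n^{-1/(2d)}$ and $n^{-1/(d+1)}$ are the known Gaussian rates [HWCS19, HW16]. The first two rows can also be obtained from an ordinary tournament on one net, and are included for comparison.

## 6 Conclusion

Under infinite variance, the optimal exponent of a bounded class is a Legendre transform of its entropy spectrum. This determines when heavy tails are harmless and which phase transitions are possible.

The general theorem identifies exponents, and its constants grow as the optimal exponent is approached. We obtain rates up to constants only under additional entropy assumptions. The estimators search over nets, and finding efficient procedures with the same rates remains open.

---

# Supplementary Material

Besides the inequalities of Fano and Pinsker, we use three standard facts.

- *Bernstein.* If $0\le h\le1$, then $|\mathbb P_nh-Ph|\le\frac12Ph+2x/n$ with probability at least $1-2e^{-x}$.
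- *von Bahr–Esseen.* Independent centered variables satisfy $\mathbb E|\sum Z_i|^m\le2\sum\mathbb E|Z_i|^m$ for $1\le m\le2$.
- *Varshamov–Gilbert.* The cube $\{\pm1\}^k$ contains at least $e^{k/8}$ points, any two of which differ in more than $k/4$ coordinates.

## S1 Proof of Results in Section 3

### S1.1 Proof of Lemma 3.1

Let $g^*$ attain the minimum, and call its value $\alpha$. Markov's inequality gives
$$P(|g^*-f_0|>2u)\le\alpha/u. \tag{S1}$$
This settles the case $|\mathcal G|=1$. The case $7k>n$ is trivial once $c_q\ge7$.

**Step 1. Concentration.** Fix a pair and write $E=E_{gh}$, $Z=Z_{gh}$. The $L^m$ norm of $Z$ is at most $3P(E)^{1/m}$. Each block has at least $n/(14k)$ observations. By von Bahr–Esseen, a block average $\bar Z$ satisfies
$$\mathbb E|\bar Z-\mathbb EZ|\le12P(E)^{1/m}(14k/n)^{1/q}.$$
The deviation $|\bar Z-\mathbb EZ|$ exceeds sixteen times this bound with probability at most $1/16$. The median therefore does so with probability at most $2^K16^{-K/2}\le e^{-3k}$.

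Now use $xy\le x^m+y^q$ with $x=(uP(E))^{1/m}$. Outside the exceptional event,
$$|\mathrm{median}-\mathbb EZ|\le uP(E)+c\,u^{1-q}k/n,\qquad c=14\cdot192^q. \tag{S2}$$
By Bernstein's inequality, outside a further event of probability $2e^{-3k}$,
$$|\mathbb P_n(E)-P(E)|\le P(E)/2+6k/n. \tag{S3}$$
Since $Z_{hg}=-Z_{gh}$, both bounds hold for all pairs except with probability $\frac32|\mathcal G|^2e^{-3k}\le e^{-t}$.

**Step 2. The tournament.** Suppose that $h$ beats $g^*$, and let $E=E_{g^*h}$. Then
$$\mathbb EZ_{g^*h}\le P[|f_0-g^*|\mathbb I_E]-\tfrac12P[|h-g^*|\mathbb I_E]\le\alpha-2uP(E).$$
The median is nonnegative, so (S2) gives
$$P(E)\le\pi:=\alpha/u+cu^{-q}k/n.$$
By (S3), $r(g^*)\le\frac32\pi+6k/n$.

One of $\hat g$ and $g^*$ beats the other. Hence $\mathbb P_n(E_{g^*\hat g})\le\max\{r(g^*),r(\hat g)\}=r(g^*)$. A second use of (S3) gives $P(E_{g^*\hat g})\le3\pi+24k/n$. Adding (S1) proves the lemma with $c_q=3c+24$. ∎

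### S1.2 Proof of Theorem 3.2

Lemma 3.1 holds at all levels except with probability $\sum_ie^{-t-(I-i)}\le2e^{-t}$. Fix a point $x$, and call level $i$ *good* if $|\hat g_i(x)-f_0(x)|\le8u_i$. We suppress $x$ from the notation.

Suppose that $|\hat f_{i-1}-f_0|\le16u_i$, which is true for $i=0$, and that level $i$ is good. The value $\hat f_i$ is the projection of $\hat g_i$ onto $[\hat f_{i-1}-8u_i,\hat f_{i-1}+8u_i]$. That interval meets $[f_0-8u_i,f_0+8u_i]$, which contains $\hat g_i$. So the projection lies in the second interval, and $|\hat f_i-f_0|\le8u_i=16u_{i+1}$.

If all levels are good, induction gives $|\hat f-f_0|\le8u_I$. If $i$ is the first bad level, then
$$|\hat f-f_0|\le16u_i+\sum_{l\ge i}8u_l\le32u_i.$$
Consequently,
$$d_{8u_I}(\hat f,f_0)^2\le2^{10}\sum_iu_i^2\,P(|\hat g_i-f_0|>8u_i),$$
and (4) follows. The last assertion uses $\sum_iu_i(y-u_i)_+\le y\sum_{u_i<y}u_i\le2y^2$ for $y\ge0$. ∎

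## S2 Proof of Results in Section 4

### S2.1 Auxiliary Lemmas

**Lemma S1 (Testing at a given amplitude).** Let $g,f_1,\dots,f_N\in\mathcal B$ with $N\ge2$. Suppose that $|f_i-g|\le u$, $\|f_i-g\|\le R$, and $\|f_i-f_j\|\ge\epsilon$ for $i\ne j$. If
$$4^{q+2}nu^{q-2}R^2\le\log N,$$
then every estimator has $\mathbb E\|\hat f_n-f_0\|\ge\epsilon/8$ under some law (1) with $f_0\in\{f_1,\dots,f_N\}$.

*Proof.* First let $q>2$ and $u\le1/4$. Put $p=(4u)^q$ and $\tau=\frac12(4u)^{1-q}$, so that $p\tau=2u$ and $p\tau^m=2^{-m}$. For $h=f_i-g$, let $Y=g(X)+W$, where
$$\mathbb P(W=\pm\tau\mid X)=\frac p2\Big(1\pm\frac{h(X)}{2u}\Big),\qquad\mathbb P(W=0\mid X)=1-p.$$
Then $\mathbb E[Y\mid X]=f_i(X)$. The conditional $L^m$ norm of the noise is at most $\frac12+u<1$. The $\chi^2$-divergence from the law with $h=0$ equals $p\|h\|^2/(4u^2)$, so the Kullback–Leibler divergence is at most $4^qu^{q-2}R^2$.

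If $q=2$ or $u>1/4$, standard Gaussian noise gives the same divergence bound.

The $n$-sample laws are thus within divergence $\frac1{16}\log N$ of a common law. For $N\ge3$, Fano's inequality shows that any guess of $i$ has average error probability at least $1-\frac1{16}-\frac{\log2}{\log3}>\frac14$. For $N=2$, Pinsker's inequality bounds the total variation distance between the two laws by $0.3$, with the same conclusion. Guessing the $f_i$ nearest to $\hat f_n$ fails only if $\|\hat f_n-f_0\|\ge\epsilon/2$. ∎

**Lemma S2 (Localization).** Let $\mathcal G\subseteq\mathcal B$ be finite and $\delta$-separated, with $|\mathcal G|\ge2$. There are $\epsilon\in[\delta,2)$, $g\in\mathcal G$, and an $\epsilon$-separated set $\mathcal G'\subseteq\mathcal G$ within distance $2\epsilon$ of $g$, such that
$$\log|\mathcal G'|\ge\frac{\log|\mathcal G|}{\log_2(4/\delta)}.$$

*Proof.* Let $\mathcal G_0=\mathcal G$, and let $\mathcal G_i$ be a maximal $2^i\delta$-separated subset of $\mathcal G_{i-1}$. For $I=\lceil\log_2(2/\delta)\rceil$ we have $|\mathcal G_I|=1$. So some $i<I$ satisfies $|\mathcal G_i|/|\mathcal G_{i+1}|\ge|\mathcal G|^{1/I}$.

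Put $\epsilon=2^i\delta$. Assign each point of $\mathcal G_i$ to a point of $\mathcal G_{i+1}$ within distance $2\epsilon$, and take the largest group. ∎

### S2.2 Proof of Theorem 4.2(a)

Apply Lemma S2 to a $(\delta,u,A)$-cluster with at least two elements. Note that $|\mathcal G'|\ge2$. For $f\in\mathcal G'$ put $\tilde f=g+T_u(f-g)\in\mathcal B$. Then
$$\|\tilde f-f\|=d_u(f,g)\le\epsilon/A,\qquad|\tilde f-g|\le u,\qquad\|\tilde f-g\|\le2\epsilon.$$
In particular, the functions $\tilde f$ are at least $\epsilon/2$ apart.

Take $n=\lceil(33C/\epsilon)^\rho\rceil$. By (5), the risk at each $\tilde f$ is at most $\epsilon/33+\epsilon/32<\epsilon/16$. The displayed condition of Lemma S1 must therefore fail, so
$$\log|\mathcal G'|<4^{q+3}nu^{q-2}\epsilon^2\le2\cdot4^{q+3}(33C)^\rho\,u^{q-2}\delta^{2-\rho}.$$
The last step uses $\epsilon\ge\delta$ and $\rho\ge2$. Lemma S2 now gives the claim.

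When $A=\infty$ we have $\tilde f=f$ almost everywhere, so (5) is used only on $\mathcal F$. ∎

### S2.3 Proof of Theorem 4.2(b)

All estimators below lie in $\mathcal B$ and have error at most $2$. We may therefore assume $n\ge2L+1$. Form $2L+1$ disjoint batches of size $n'=\lfloor n/(2L+1)\rfloor$. Let $\delta$ range over the grid $\{2^{-l}:0\le l\le\log_2n\}$.

We treat the two versions of the theorem together.

- If $P$ is known, put $\mathcal F_\delta=\mathcal F$ and $Q_1=\dots=Q_{L+1}=P$.
- Otherwise, let $\mathcal F_\delta$ be a minimal sup-norm $\delta$-net of $\mathcal F$. Let $Q_j$ be the empirical measure of the covariates in batch $L+j$.

Say that $Q_j$ *measures* $h$ at scale $\delta$ if
$$\|h\|_{L^2(Q_j)}\le2\|h\|+\delta\qquad\text{and}\qquad\|h\|\le2\|h\|_{L^2(Q_j)}+\delta.$$
This is automatic when $Q_j=P$. In the empirical case, let $|h|\le2$ be independent of $Q_j$. Bernstein's inequality for $h^2/4$ bounds the failure probability by $2e^{-n'\delta^2/16}$.

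**Step 1. The estimator for a given $\delta$.** Put
$$B=12000A,\qquad\delta_j=B^j\delta,\qquad v_j=\delta^{j/L},\qquad g_0=0.$$
For $j=1,\dots,L$, define
$$\mathcal S_j=\big\{f\in\mathcal F_\delta:\|(|f-g_{j-1}|-8v_{j-1})_+\|_{L^2(Q_j)}\le7\delta_{j-1}\big\}.$$
Let $\mathcal C_j$ be a maximal $61A\delta_{j-1}$-separated subset of $\mathcal S_j$ in $L^2(Q_j)$, or $\{0\}$ if $\mathcal S_j$ is empty.

Let $g_j$ be the estimator of Theorem 3.2, computed on batch $j$, with all candidate sets equal to $\mathcal C_j$, $t=\log n$ and $I=\lceil\log_2(1/v_j)\rceil$. Set $\hat f^\delta=g_L$.

Each $\mathcal C_j$ is finite. For unknown $P$ this is clear, and for known $P$ its finite subsets are clusters as in Step 2. Each $g_j$ then takes finitely many values, so there is no measurability issue. Moreover, $\mathcal C_j$ is independent of batch $j$, and $g_{j-1}$ is independent of $Q_j$.

**Step 2. Descent through the amplitudes.** Let $\epsilon_n=(C_0D\log^2n/n)^{1/\rho_L}$, where $C_0$ is a large constant depending on $q$ and $L$. Suppose that $\delta>\Delta+\epsilon_n$. Choose $f^*\in\mathcal F_\delta$ with $\|f^*-f_0\|\le2\delta$. We prove by induction that, except with probability $6j/n$,
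$$d_{8v_j}(g_j,f_0)\le\delta_j. \tag{S4}$$
For $j=0$ the left side is zero. Assume (S4) for $j-1$.

Except with probability $4/n$, $Q_j$ measures at scale $\delta$ all the functions $f-f'$ and $(|f-g_{j-1}|-8v_{j-1})_+$, for $f,f'\in\mathcal F_\delta$. Indeed, in the empirical case the union bound is $4\exp(2D\delta^{2-\rho}-n'\delta^2/16)$, and $n\delta^\rho\ge C_0D\log^2n$. We work on this event.

By (3), $d_{8v_{j-1}}(f^*,g_{j-1})\le3\delta_{j-1}$. Hence $f^*\in\mathcal S_j$. By maximality, some element of $\mathcal C_j$ is within $123A\delta_{j-1}$ of $f^*$ in $L^2(P)$. Thus
$$\min_{g\in\mathcal C_j}\|g-f_0\|\le125A\delta_{j-1}. \tag{S5}$$

Every $f\in\mathcal S_j$ has $d_{8v_{j-1}}(f,g_{j-1})\le15\delta_{j-1}$. Distinct $f,f'\in\mathcal C_j$ therefore satisfy
$$d_{16v_{j-1}}(f,f')\le30\delta_{j-1},\qquad\|f-f'\|>30A\delta_{j-1}.$$
So $\mathcal C_j$ is a $(30A\delta_{j-1},16v_{j-1},A)$-cluster, and (6) gives
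$$\log|\mathcal C_j|\le D(16v_{j-1})^{q-2}\delta^{2-\rho}.$$

In (4) we have $u_i\ge v_j/2$, $I+1\lesssim\log n$ and $k_i\lesssim\log n\cdot\log|\mathcal C_j|$. The last bound also holds for a singleton, since then $k_i=0$. The second term of (4) is thus at most a constant, depending on $q$ and $L$, times
$$\frac{D\log^2n}n\Big(\frac{v_{j-1}}{v_j}\Big)^{q-2}\delta^{2-\rho}=\frac{D\log^2n}n\,\delta^{2-\rho_L}\le\frac{\delta^2}{C_0}.$$
For large $C_0$, Theorem 3.2 and (S5) give, except with probability $2/n$,
$$d_{8v_j}(g_j,f_0)^2\le2^{13}(125A\delta_{j-1})^2+\delta^2\le\delta_j^2.$$
This proves (S4). Since $v_L=\delta$, inequality (3) yields
$$\|\hat f^\delta-f_0\|\le R\delta,\qquad R=8+B^L. \tag{S6}$$

**Step 3. Choice of $\delta$.** Let $\hat\delta$ be the smallest grid point $\delta$ such that
$$\|\hat f^\delta-\hat f^{\delta'}\|_{L^2(Q_{L+1})}\le5R\delta'\qquad\text{for all grid points }\delta'>\delta.$$
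Put $\hat f_n=\hat f^{\hat\delta}$. No part of the construction uses $m$, $\rho$, $D$ or $\Delta$.

The claim is trivial if $\Delta+\epsilon_n\ge1$. Otherwise let $\bar\delta$ be the smallest grid point exceeding $\Delta+\epsilon_n$, so that $\bar\delta\le2(\Delta+\epsilon_n)$. Except with probability $O(L\log^2n/n)$, both of the following hold:

- (S6) holds for every grid point $\delta\ge\bar\delta$;
- $Q_{L+1}$ measures every difference $\hat f^\delta-\hat f^{\delta'}$ at scale $\bar\delta$.

Then $\bar\delta$ satisfies the defining inequalities, so $\hat\delta\le\bar\delta$. It follows that $\|\hat f_n-\hat f^{\bar\delta}\|\le11R\bar\delta$, and hence $\|\hat f_n-f_0\|\le12R\bar\delta$. The exceptional event contributes $O(L\epsilon_n)$ to the expectation, since $\epsilon_n\ge n^{-1/2}$. ∎

### S2.4 Proof of Theorem 4.4

Let $\rho^*$ be the right side of (7). If $\rho$ is attainable, apply Theorem 4.2(a) with $u=\delta^{s'}$ and let $s'\uparrow s$. This gives $\gamma_{\mathcal F}(s)\le\rho-2-(q-2)s$. Hence $\rho_{\mathcal F}(q)\ge\rho^*$.

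For the converse we may assume $\gamma_{\mathcal F}(0)<\infty$. Fix $L$ and put $s_j=j/L$ for $0\le j\le L$. By Definition 4.3 there are $A\ge2$ and $\delta_*\in(0,1)$, independent of $m$, such that
$$H_A(\delta,2\delta^{s_j})\le\delta^{-\gamma_{\mathcal F}(s_j)-1/L}\qquad(\delta\le\delta_*,\ 0\le j\le L).$$
The right side is read as zero when $\gamma_{\mathcal F}(s_j)=-\infty$.

By (3), $H_A(\delta,u)=0$ for $u\le\delta/2$. Let $u>\delta/2$ and $\delta\le\delta_*$. Take the largest $j$ with $\min(u,2)\le2\delta^{s_j}$. Then $\delta^{s_j}\le2u\delta^{-1/L}$, so
$$H_A(\delta,u)\le\delta^{2-\rho^*+(q-2)s_j-1/L}\le(2u)^{q-2}\delta^{2-\rho^*-(q-1)/L}.$$
For $\delta>\delta_*$, the entropy $H_A(\delta,u)$ is bounded, and it vanishes unless $\delta<2$ and $u>\delta_*/2$.

Thus (6) holds with $\rho=\rho^*+(q-1)/L$ and some $D$. In Theorem 4.2(b) we then have $\rho_L<\rho^*+2q/L$, and the strict inequality absorbs the logarithms. The estimator does not depend on $m$. Letting $L\to\infty$ proves (7). ∎

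### S2.5 Proof of Proposition 4.5

Let $P$ be uniform on $[0,1]$. Choose disjoint intervals $J_i\subset(\frac12,1]$ of length $2^{-bi}$ for $i\ge1$. Put
$$h_i=2^{-i}\mathbb I_{[0,1/2]}+\mathbb I_{J_i},\qquad\mathcal F=\{0,h_1,h_2,\dots\}.$$
For fixed $A$ and large $i$, the pair $\{0,h_i\}$ is a $(2^{-i-1},2^{-i},A)$-cluster. Hence $\gamma_{\mathcal F}(1)\ge0$ and $\rho_{\mathcal F}(q)\ge q$.

Now let $f_0\in\mathcal F$ and $n\ge16$. Apply Lemma 3.1 to $\{0\}\cup\{h_i:2^i\le n\}$, with $u=1/16$ and $t=\log n$. The minimum in that lemma is at most $1/n$. So, with probability at least $1-1/n$,
$$P(|\hat g-f_0|>\tfrac12)\lesssim\log n/n.$$
Any $f,g\in\mathcal F$ satisfy $\|f-g\|\le3P(|f-g|>\frac12)^{1/b}$, which finishes the proof. ∎

## S3 Proof of Results in Section 5

### S3.1 Proof of Theorem 5.1

By (7), $\rho_{\mathcal F}$ is a supremum of lines $2+\gamma+(q-2)s$ with $\gamma\ge0$ and $s\in[0,1]$. Each line has the stated properties, and finite-valued suprema preserve them.

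Conversely, let $\rho$ have these properties. Its right tangent at any $q_0>2$ is such a line: property 1 gives $s\in[0,1]$, and property 2 gives $\gamma\ge0$. By continuity, $\rho$ is the supremum of its tangents at rational points. List their parameters as $(s_i,\gamma_i)_{i\ge1}$, repeating each pair infinitely often. Put
$$\delta_i=10^{-i},\qquad a_i=\delta_i^{s_i},\qquad k_i=\lceil\delta_i^{-\gamma_i}\rceil.$$

Let $P$ be uniform on $[0,1]$. Divide $[0,(\delta_i/a_i)^2]$ into $k_i$ equal intervals. Let $\mathcal F_i$ consist of the functions equal to $\pm a_i$ on each interval and to zero elsewhere. They all have norm $\delta_i$. Set $\mathcal F=\bigcup_i\mathcal F_i$.

**Lower bound.** By Varshamov–Gilbert, $\mathcal F_i$ contains a $(\delta_i,2a_i,\infty)$-cluster of size at least $e^{k_i/8}$. Each pair recurs infinitely often, so $\gamma_{\mathcal F}(s_i)\ge\gamma_i$. By (7), $\rho_{\mathcal F}\ge\rho$.

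**Upper bound.** Let $\mathcal G$ be a $(\delta,u,5)$-cluster with at least two elements. Take distinct $f\in\mathcal G\cap\mathcal F_i$ and $g\in\mathcal G\cap\mathcal F_l$ with $l\ge i$. Then $\delta<2\delta_i$.

We also have $u>a_i/2$. Otherwise, one of the following would contradict the definition of a cluster.

- If $l=i$, then $|f-g|\in\{0,2a_i\}$, so $d_u(f,g)\ge\frac34\|f-g\|>\delta/5$.
- If $l>i$, then $d_u(f,g)\ge d_u(f,0)-\|g\|\ge\frac25\delta_i>\delta/5$.

Thus $J=\{i:\delta<2\delta_i,\ a_i<2u\}$ is nonempty, and at most one element of $\mathcal G$ lies outside $\bigcup_{i\in J}\mathcal F_i$. For $i\in J$,
$$k_i\le2\delta_i^{-\gamma_i}\le2a_i^{q-2}\delta_i^{2-\rho(q)}\lesssim u^{q-2}\delta^{2-\rho(q)}.$$
Since $|J|\lesssim\log(4/\delta)$ and $|\mathcal F_i|=2^{k_i}$, condition (6) holds for every exponent larger than $\rho(q)$. Theorem 4.2(b) gives $\rho_{\mathcal F}(q)\le\rho(q)$. ∎

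### S3.2 Proof of Proposition 5.2

(a) The first claim follows from (7) and $\gamma_{\mathcal F}\le\gamma$.

For the second, take $\delta$-separated sets of log-cardinality $\delta^{-\gamma+o(1)}$ along a sequence $\delta\to0$. Lemma S2 gives $\epsilon$-separated sets of diameter at most $4\epsilon$, with $\epsilon\ge\delta$, whose log-cardinality is still $\delta^{-\gamma+o(1)}$. Total boundedness forces $\epsilon\to0$. By the interpolation inequality, these sets are $(\epsilon,C\epsilon^{s_0},\infty)$-clusters. Hence $\gamma_{\mathcal F}(s_0)\ge\gamma$.

(b) Distinct members of a $(\delta,u,2)$-cluster satisfy
$$\delta^2/4<\|\min(|f-g|,u)\|^2\le u^{2-p}P|f-g|^p.$$
The cluster is therefore separated in $L^p(P)$, which gives $H_2(\delta,u)\lesssim(\delta^2u^{p-2})^{-a/p}$. Set $u=\delta^{s'}$, let $s'\uparrow s$, and apply (7). ∎

### S3.3 Proof of Theorem 5.3

Let $\rho=\max(\rho_0,\rho_1)$ and $\delta=(D/n)^{1/\rho}+(t/n)^{1/q}$. We may assume $\delta\le1$. Put
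$$I=\lceil\log_2(1/\delta)\rceil,\qquad\eta=\frac{|\rho_0-\rho_1|}{1+a/p},\qquad w_i=\begin{cases}u_i,&\rho_0>\rho_1,\\ \delta/u_i,&\rho_0<\rho_1.\end{cases}$$
In both cases $\sum_{i\le I}w_i^\eta\lesssim1$. Let $\mathcal G_i$ be a minimal $\epsilon_i$-net of $\mathcal F$ in $L^p(P)$, where $\epsilon_i^p=u_i^{p-2}\delta^2w_i^\eta$. We bound the terms of (4).

**Approximation.** Fix $f\in\mathcal F$, and let $g_i\in\mathcal G_i$ be within $\epsilon_i$ of $f$ in $L^p(P)$. Since $(y-v)_+\le y^pv^{1-p}$ for $y\ge0$ and $v>0$,
$$u_iP(|g_i-f_0|-u_i)_+\le u_iP(|f-f_0|-u_i/2)_++2\delta^2w_i^\eta.$$
Also $\sum_iu_i(y-u_i/2)_+\le4y^2$. The first sum in (4) is therefore $O(\|f-f_0\|^2+\delta^2)$.

**Entropy.** Since $D/n\le\delta^\rho$,
$$\frac{\log|\mathcal G_i|}{nu_i^{q-2}}\le\delta^{2+\rho-\rho_0}\,u_i^{\rho_0-\rho_1}\,w_i^{-\eta a/p}=\delta^2w_i^\eta.$$
These terms sum to $O(\delta^2)$.

**Confidence.** Since $q>2$,
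$$\sum_{i\le I}\frac{t+I-i}{nu_i^{q-2}}\lesssim\frac t{n\delta^{q-2}}\le\delta^2.$$

Taking the infimum over $f$ gives $d_{8u_I}(\hat f,f_0)\lesssim\Delta+\delta$. As $u_I\le\delta$, the result follows from (3). ∎

### S3.4 Proof of Corollary 5.4

**Entropy estimates.** For $p\ge1$ with $p\ne d/(d-1)$, and as $\epsilon\to0$,
$$\log\mathcal N(\epsilon,\mathcal F,L^p)\asymp\epsilon^{-\max(a,pb)} \tag{S7}$$
holds for the following two classes:

- isotonic functions, with $(a,b)=(d,d-1)$ [GW07, Theorem 1.1];
- convex functions on the ball, with $(a,b)=(d/2,(d-1)/2)$ [GW17, Theorems 1.5 and 1.6].

Convex functions on the cube have $L^2$ entropy $O(\epsilon^{-a})$ with $a=d/2$ [GW17, Theorem 1.1]. The Hölder ball has sup-norm entropy $O(\epsilon^{-a})$ with $a=d/\alpha$, by the Kolmogorov–Tikhomirov theorem.

For the piecewise class, cover $f_1,f_2$ at sup-norm radius of order $\epsilon$, and $h$ at radius of order $\epsilon^p$. This gives the upper bound in (S7) for every $p>0$, with $(a,b)=(d/\alpha,(d-1)/\beta)$.

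**Upper bounds.** For the first two rows, use Theorem 5.3 with $p=2$. For the next two rows, note that $a/b>1$ and choose $p\in[1,2]$ as follows.

- If $q+a>2+2b$, take $p$ slightly below $\min(a/b,2)$. The two exponents in Theorem 5.3 are then $2+2a/p<q+a$.
- If $q+a<2+2b$, then $a/b<2$. Take $p$ slightly above $a/b$. The two exponents are then $2+2b>q+pb$.

In every case the larger exponent exceeds $q$. The choice $t=\log n$ therefore gives (5) without logarithms. The exponent at the transition follows from the continuity of $\rho_{\mathcal F}$.

For the last row, apply Proposition 5.2(b) with $p=\min(a/b,2)$.

**Lower bound $q+a$.** Take $r=\alpha$ for the Hölder and piecewise classes, $r=1$ for the isotonic class, and $r=2$ for the convex classes. Then $a=d/r$.

Place $k\asymp w^{-d}$ disjoint smooth bumps of width $w$ and height $cw^r$ in the domain, with arbitrary signs. Add $(x_1+\dots+x_d)/(2d)$ in the isotonic case and $|x|^2/(2d)$ in the convex cases. For small $c$, all these functions belong to $\mathcal F$.

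By Varshamov–Gilbert, at least $e^{k/8}$ of them are at mutual $L^1$, $L^2$ and sup-norm distances of order $\epsilon=w^r$. Lemma S1 applies when $n\epsilon^q\le c'\epsilon^{-a}$ for a small constant $c'$. This gives a lower bound of order $n^{-1/(q+a)}$.

**Lower bound $2+2b$.** This is needed only when $2b>a$. In rows three and four, use (S7) with $p=2$, and take $C$ large. Comparing an $\epsilon$-packing with a $C\epsilon$-cover gives an $\epsilon$-separated set of log-cardinality at least $c\epsilon^{-2b}$ inside one ball of radius $C\epsilon$. Lemma S1 with $u=2$ gives a lower bound of order $n^{-1/(2+2b)}$.

In the last row, take $f_1=1$ and $f_2=0$. Let $h$ be $1/2$ plus signed bumps of width $w$ and height $cw^\beta$ in dimension $d-1$. The squared $L^2$ distance between two such indicators equals the $L^1$ distance between their boundaries. We obtain a family of log-cardinality of order $\epsilon^{-2b}$, with mutual distances of order $\epsilon=w^{\beta/2}$. Lemma S1 with $u=2$ completes the proof. ∎
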